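\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\tOm}{\tilde{\boldsymbol{\Omega}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\title{An elementary proof of the spectral upper bounds\\
on the $\varepsilon$-entropy of kernel classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Takhanov bounded the $\varepsilon$-entropy in $L_p(\nu)$, $1\le p\le\infty$, of the unit ball of a reproducing kernel Hilbert space in terms of the Mercer expansion of the kernel. His proof quotes the dual Sudakov inequality, Rogers' covering theorem, the Dumer--Pinsker--Prelov bound and Dudley's bound. We give a short proof that quotes none of them and yields explicit constants.

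Two observations do most of the work. Among any $M$ points of a Hilbert ball, a suitably weighted random difference of two distinct points is subgaussian at scale $1/\sqrt{\log M}$, because the Gaussian kernel is positive definite. Random centres with density proportional to $\|y\|^{2-N}$ cover an $N$-dimensional ball almost optimally, because this density is harmonic. We also correct the original statement in two boundary cases for $p=\infty$.
\end{abstract}

\section{Introduction and main results}
A kernel method selects its predictor from a ball in a reproducing kernel Hilbert space (RKHS), and many of its statistical guarantees depend on the covering numbers of that ball. What one usually knows about a kernel, however, is its spectrum. The main theorem of Takhanov~\cite{Takhanov} turns spectral information into upper bounds on covering numbers, at a fixed scale and in every $L_p$-norm. The purpose of this note is to prove that theorem from first principles.

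\subsection{The ball of $\HK$ and its $\varepsilon$-entropy}
Throughout, $K$ is a continuous Mercer kernel on a compact set $\Om\subseteq\R^n$, and $\nu$ is a finite Borel measure with support $\Om$. We write $\HK$ for the RKHS of $K$ and $K_x=K(x,\cdot)$, so that $f(x)=\langle f,K_x\rangle$ for $f\in\HK$. In particular,
\[
\sup_{x}|f(x)|\le C_K\|f\|,\qquad C_K=\max_x\sqrt{K(x,x)}.
\]
The integral operator of $K$ on $L_2(\nu)$ has positive eigenvalues $\lambda_i=\sigma_i^2$, listed with multiplicity and in any order, and corresponding continuous orthonormal eigenfunctions $\phi_i$. We take as known the usual description of $\HK$.

\begin{proposition}[\cite{CS,CZ}]\label{mercer}
The functions $\sigma_i\phi_i$ form an orthonormal basis of $\HK$. The sequence $\{\sigma_i\}$ is finite or tends to zero.
\end{proposition}

\begin{definition}
An $\varepsilon$-covering of a subset $A$ of a normed space $X$ is a set $T\subseteq X$ such that each point of $A$ is at distance at most $\varepsilon$ from a point of $T$. The $\varepsilon$-entropy $\Ent(\varepsilon,A,X)$ is the natural logarithm of the least size of such a set.
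\end{definition}

Early estimates for the entropy of RKHS balls are in~\cite{CS,Zhou}, and estimates through eigenvalues are in~\cite{WSS}. For $p=2$ the question is one about ellipsoids, for which see~\cite{GKS,Pisier,DPP} and the recent asymptotic results of~\cite{AB,Allard}. Coverings of a Euclidean ball were studied by Rogers~\cite{Rogers63} and Verger-Gaugry~\cite{VG}. The dual Sudakov inequality is due to Pajor and Tomczak-Jaegermann~\cite{PT}. Its standard proof, by Talagrand, shifts a Gaussian measure (see~\cite{LT}), and Pathak and Zhivotovskiy~\cite{PZ} have given an information-theoretic proof.

\medskip\noindent
{\bf Notations.} A norm without a subscript is the norm of the Hilbert space at hand, usually $\HK$ or $\R^N$. The norm of $L_p(\nu)$ is $\|\cdot\|_p$. The closed unit ball of a subspace $V\subseteq\HK$ is $B_V$. We put $V_N=\operatorname{span}(\phi_1,\dots,\phi_N)$ and $V_0=\{0\}$; if $K$ has finite rank, $N$ does not exceed the rank. Finally, $\log_+t=\max(\log t,0)$.

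\subsection{Main results}
Three quantities enter the bounds. For positive numbers $a_i$ and $\theta\in(0,1)$, let
\[
\mathcal{E}_\theta(r,\{a_i\})=\sum_i\log_+\frac{a_i}{r}
+\big|\{i\mid a_i>(1-\theta)r\}\big|\,\log\frac{3}{\sqrt{\theta(2-\theta)}}.
\]
The remainder of the Mercer series is measured by
\[
C_{K,p}(N)=\Big\|\Big(K(x,x)-\sum_{i\le N}\lambda_i\phi_i(x)^2\Big)^{1/2}\Big\|_p .
\]
For $p=\infty$ this is a maximum over $\Om$, since the function is continuous and $\nu$ has full support. Lastly, for the compact set $\tOm=\{K_x\mid x\in\Om\}\subseteq\HK$, let
\[
h(t)=\Ent(t,\tOm,\HK),\qquad J(\tau)=\int_0^\tau\sqrt{h(t)}\,dt .
\]

\begin{theorem}\label{main}
Let $0<\delta<\varepsilon$, let $\theta\in(0,1)$, and let $N\ge0$ be an integer.
\begin{itemize}
\item If $1\le p\le2$, then
\begin{equation}\label{small-p}
\Ent(\varepsilon,B_{\HK},L_p(\nu))\le
\mathcal{E}_\theta\big(\nu(\Om)^{1/2-1/p}\varepsilon,\{\sigma_i\}_{i\ge1}\big).
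\end{equation}
\item If $2<p<\infty$, $\alpha\in[0,2/p]$ and
$a_i=C_K^{1-\alpha}\nu(\Om)^{1/p-\alpha/2}N^{\alpha/2}\sigma_i^\alpha$, then
\begin{equation}\label{finite-p}
\Ent(\varepsilon,B_{\HK},L_p(\nu))\le
\mathcal{E}_\theta\big(\varepsilon-\delta,\{a_i\}_{i=1}^N\big)
+\frac{6p\,C_{K,p}(N)^2}{\delta^2}.
\end{equation}
\item If $N\ge1$, or if $N=0$ and $C_K\le\diam\tOm$, then
\begin{equation}\label{infinite-p}
\Ent(\varepsilon,B_{\HK},L_\infty(\nu))\le
N\log_+\frac{C_K}{\varepsilon-\delta}+4\log(N+1)
+\Big(\frac{40\,J(C_{K,\infty}(N))}{\delta}\Big)^2.
\end{equation}
For an arbitrary kernel, the case $N=0$ takes the form
\begin{equation}\label{zero}
\Ent(\varepsilon,B_{\HK},L_\infty(\nu))\le
\Big(\frac{9C_K+17J(C_K)}{\varepsilon}\Big)^2.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
Minimizing over $\delta$, $N$ and $\alpha$ gives the main upper bound of~\cite[Section~1.2]{Takhanov}, with the values $c=4$, $\tilde c=6$ and $\tilde c_1=1600$ for its universal constants. The statement there requires $\theta<1-1/\sqrt2$ and has the larger factor $\log\frac{3}{\theta(2-\theta)}$. The lower bounds of~\cite{Takhanov} are a separate theorem, which we do not revisit.
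\end{remark}

\begin{remark}
In~\cite{Takhanov}, inequality~\eqref{infinite-p} is printed with $\log$ in place of $\log_+$, and with $N=0$ allowed for all kernels. The first difference matters only for $\varepsilon>C_K$, when the entropy is zero. Appendix~\ref{boundary} shows that the inequality is false if either correction is omitted.
\end{remark}

\noindent
{\bf Overview of the proof of Theorem~\ref{main}.}
For $p>2$ we follow Takhanov in splitting the ball into a main part $B_V$ and a tail part $B_{V^\perp}$. The simplification lies in how the two parts are covered.

Section~\ref{head} treats the main part. For finite $p$, the classical volume argument for a truncated ellipsoid is enough. For $p=\infty$ it loses a factor exponential in $N$, and one needs the bound of Rogers~\cite{Rogers63}. This cannot be avoided, since~\eqref{infinite-p} for the linear kernel on the unit sphere of $\R^N$ is that bound. The usual route to it estimates spherical caps, covers spheres, and treats small and large radii separately. We draw the centres from a harmonic density instead. The mean value property then gives the probability of covering a point exactly, for all radii at once.

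Section~\ref{tail} treats the tail. In~\cite{Takhanov} the tail is truncated, the dual Sudakov inequality is applied, spherical means are converted to Gaussian means through estimates of the Gamma function, and the truncation is removed by a limit. We take $M$ separated points of the tail and look at the difference of a random pair. This difference is always large, by separation, and it is subgaussian at scale $1/\sqrt{\log M}$. Comparing the two facts bounds $M$, and the dimension never enters.

Section~\ref{assembly} adds the two estimates. We have not seen the harmonic choice of centres or the random difference used for these purposes before. The older ideas that surround them are credited where they occur.

\section{Upper bounds for the main part of $B_{\HK}$}\label{head}

\begin{theorem}\label{head-bound}
Let $r>0$. For $2<p<\infty$ and $\theta$, $a_i$ as in Theorem~\ref{main},
\begin{equation}\label{head-p}
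\Ent(r,B_{V_N},L_p(\nu))\le\mathcal{E}_\theta(r,\{a_i\}_{i=1}^N).
\end{equation}
For every subspace $V\subseteq\HK$ of dimension at most $N$,
\begin{equation}\label{head-infty}
\Ent(r,B_V,L_\infty(\nu))\le N\log_+\frac{C_K}{r}+4\log(N+1).
\end{equation}
\end{theorem}

We need two lemmas on Euclidean coverings. The first implies the bound of Dumer, Pinsker and Prelov~\cite{DPP} used in~\cite{Takhanov}. Its proof is the standard one; compare~\cite{GKS} and~\cite[Remark~5.15]{Pisier}.

\begin{lemma}\label{ellipsoid}
Let $\{a_i\}$ be a positive sequence that is finite or tends to zero, and let $E=\{(a_i\xi_i)_i\mid\sum_i\xi_i^2\le1\}$. Then $\Ent(r,E,\ell_2)\le\mathcal{E}_\theta(r,\{a_i\})$ for all $r>0$ and $\theta\in(0,1)$, and the centres can be taken in $E$.
\end{lemma}

\begin{proof}
By scaling, assume $r=1$. Let $I$ be a finite set of indices, let $E_I\subseteq E$ be the coordinate projection of $E$ onto $\R^I$, and let $0<\rho\le1$. Take a maximal set $T\subseteq E_I$ with pairwise distances greater than $\rho$. It is a $\rho$-covering of $E_I$. The ellipsoid $E'\subseteq\R^I$ with semi-axes $\max(a_i,1)$ contains both $E_I$ and the unit ball. So the disjoint balls of radius $\rho/2$ around the points of $T$ lie in $\frac32E'$, and comparing volumes gives
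\begin{equation}\label{volume}
|T|\le(3/\rho)^{|I|}\prod_{i\in I}\max(a_i,1).
\end{equation}
Now choose $I=\{i\mid a_i>1-\theta\}$ and $\rho=\sqrt{\theta(2-\theta)}$. For a point of $E$, the coordinates outside $I$ form a vector of norm at most $1-\theta$. Hence the point is within $\sqrt{\rho^2+(1-\theta)^2}=1$ of $T$.
\end{proof}

The second lemma is Rogers' bound. Choosing most centres at random and then filling the gaps is also his idea~\cite{Rogers57}; we fill them from a fine net, as in~\cite[Section~2]{Dumer}.

\begin{lemma}\label{ball}
For $N\ge1$ and $0<r\le1$, the unit ball $B$ of $\R^N$ has an $r$-covering of size at most $(N+1)^4r^{-N}$.
\end{lemma}

\begin{proof}
The case $N=1$ follows from~\eqref{volume}. Let $N\ge2$ and $s=Nr/(N+1)$. Consider the measure
\[
d\mu(y)=\frac{\|y\|^{2-N}}{2N\vol(B)}\,dy\quad\text{on }2B .
\]
In polar coordinates its total mass is $\frac12\int_0^2t\,dt=1$. If $s<\|x\|\le1$, the ball $x+sB$ lies in $2B\setminus\{0\}$. Since $\|y\|^{2-N}$ is harmonic away from the origin, the mean value property gives
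\[
\mu(x+sB)=\frac{s^N\|x\|^{2-N}}{2N}\ge\frac{s^N}{2N}.
\]

By~\eqref{volume}, $B$ has an $(s/N)$-covering $T\subseteq B$ with $|T|\le(3N/s)^N$. Take as centres the origin and $M=\lceil2N^3s^{-N}\rceil$ independent samples from $\mu$. A given point of $T$ is farther than $s$ from all centres with probability at most $\exp(-Ms^N/(2N))\le e^{-N^2}$. As $3N\le e^N$, the expected number of such points is at most $s^{-N}$. Fix an outcome with at most this many, and add them to the centres. Every point of $B$ is now within $s+s/N=r$ of a centre, and the number of centres is at most
\[
1+M+s^{-N}\le(2N^3+3)s^{-N}\le e\,(2N^3+3)r^{-N}\le(N+1)^4r^{-N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{head-bound}]
Both bounds are trivial for the zero subspace. Since $\|f\|_\infty\le C_K\|f\|$, inequality~\eqref{head-infty} follows from Lemma~\ref{ball}, applied in $V$ with radius $\min(r/C_K,1)$.

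For~\eqref{head-p} we repeat the computation of~\cite[Lemma~3]{Takhanov}. Let $f=\sum_{i\le N}\xi_i\sigma_i\phi_i$ and $w=\sum_{i\le N}\phi_i^2$. Bessel's inequality for $K_x$ gives $\sum_i\lambda_i\phi_i(x)^2\le C_K^2$. By the Cauchy--Schwarz and H\"older inequalities, pointwise on $\Om$,
\[
f^2\le\sum_{i\le N}\sigma_i^{2\alpha}\xi_i^2\cdot
\sum_{i\le N}(\lambda_i\phi_i^2)^{1-\alpha}(\phi_i^2)^{\alpha}
\le C_K^{2-2\alpha}w^{\alpha}\sum_{i\le N}\sigma_i^{2\alpha}\xi_i^2 .
\]
Since $\int w\,d\nu=N$ and $p\alpha/2\le1$, Jensen's inequality gives $\|w^{\alpha/2}\|_p\le\nu(\Om)^{1/p-\alpha/2}N^{\alpha/2}$. Thus $\|f\|_p^2\le\sum_{i\le N}a_i^2\xi_i^2$. So the linear map $(a_i\xi_i)_i\mapsto f$ is a contraction from $\R^N$ to $L_p(\nu)$. It carries the ellipsoid with semi-axes $a_i$ onto $B_{V_N}$, and Lemma~\ref{ellipsoid} applies.
\end{proof}

\section{Upper bounds for the tail part of $B_{\HK}$}\label{tail}

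The following statement takes the place of the dual Sudakov inequality.

\begin{proposition}[A subgaussian difference]\label{difference}
Let $f_1,\dots,f_M$, $M\ge2$, lie in the unit ball of a real Hilbert space $H$. There is a random pair $(i,j)$ with $i\ne j$ such that $Z=\sqrt{\log M}\,(f_i-f_j)$ satisfies
\[
\E\,e^{\langle Z,v\rangle}\le3e^{\|v\|^2}\qquad\text{for all }v\in H .
\]
\end{proposition}

\begin{proof}
Put $u_i=\frac12\sqrt{\log M}\,f_i$ and $w_{ij}=e^{-\|u_i-u_j\|^2}$. Each $w_{ij}$ is at least $1/M$, so $W=\sum_{i\ne j}w_{ij}\ge M-1\ge M/2$. Choose the pair $(i,j)$, $i\ne j$, with probability $w_{ij}/W$.

The Gaussian kernel
\[
e^{-\|u-u'\|^2}=e^{-\|u\|^2}e^{-\|u'\|^2}\sum_{k\ge0}\frac{2^k}{k!}
\langle u^{\otimes k},(u')^{\otimes k}\rangle
\]
is positive definite on $H$. Evaluating its quadratic form with coefficient $+1$ at each $u_i$ and $-1$ at each $u_i+v$ gives
\begin{equation}\label{shift}
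\sum_{i,j}e^{-\|u_i-u_j-v\|^2}\le\sum_{i,j}e^{-\|u_i-u_j\|^2}=W+M\le3W .
\end{equation}
As $Z=2(u_i-u_j)$, the terms with $i\ne j$ on the left add up to $We^{-\|v\|^2}\,\E\,e^{\langle Z,v\rangle}$.
\end{proof}

\begin{remark}
The first inequality in~\eqref{shift} is the analogue, for a finite set, of the fact that translating a lattice cannot increase its Gaussian mass. That fact underlies Banaszczyk's subgaussian estimates for lattices~\cite{Ban93,Ban95}. Bounding a packing by separating the diagonal of a positive definite sum is the idea of Delsarte's method~\cite{DGS}.
\end{remark}

For a finite-dimensional subspace $V\subseteq\HK$, let $d_V(x)$ be the distance from $K_x$ to $V$.

\begin{theorem}\label{tail-bound}
Let $\delta>0$ and $\tau=\max_xd_V(x)$. Then
\begin{align}
\Ent(\delta,B_{V^\perp},L_p(\nu))&\le\frac{6p\,\|d_V\|_p^2}{\delta^2}
\qquad(2\le p<\infty),\label{tail-p}\\
\Ent(\delta,B_{V^\perp},L_\infty(\nu))&\le\Big(\frac{9\tau+17J(\tau)}{\delta}\Big)^2.
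\label{tail-infty}
\end{align}
\end{theorem}

\begin{proof}
Let $f_1,\dots,f_M\in B_{V^\perp}$, $M\ge2$, have pairwise $L_p(\nu)$-distances greater than $\delta$. It suffices to bound $\log M$, because a separated family of the largest size is a $\delta$-covering. Let $P$ be the orthogonal projection onto $V^\perp$ and $k_x=PK_x$, so that $\|k_x\|=d_V(x)$. Proposition~\ref{difference} provides a random function $Z\in V^\perp$, with finitely many possible values, such that
\begin{equation}\label{Z}
\|Z\|_p\ge\delta\sqrt{\log M},\qquad Z(x)=\langle Z,k_x\rangle,\qquad
\E\,e^{|\langle Z,v\rangle|}\le6e^{\|v\|^2}\quad(v\in\HK).
\end{equation}

Suppose first that $p$ is finite. From $|t|^p\le(p/e)^pe^{|t|}$ we get $\E|\langle Z,v\rangle|^p\le6p^p$ when $\|v\|=\sqrt p$. By homogeneity, $\E|\langle Z,v\rangle|^p\le6p^{p/2}\|v\|^p$ for all $v$. Therefore
\[
\big(\delta\sqrt{\log M}\big)^p\le\int_{\Om}\E|\langle Z,k_x\rangle|^p\,d\nu(x)
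\le6p^{p/2}\|d_V\|_p^p ,
\]
which gives~\eqref{tail-p} since $6^{2/p}\le6$.

For $p=\infty$ we carry out the chaining argument of Dudley~\cite{Dudley}. Note that $\tau>0$ by~\eqref{Z}. Let $A$ be a finite set of vectors of norm at most $\rho$. For $\beta>0$, Jensen's inequality and~\eqref{Z} give $\exp(\beta\,\E\max_{v\in A}|\langle Z,v\rangle|)\le6|A|e^{\beta^2\rho^2}$. The choice $\beta=\sqrt{\log(6|A|)}/\rho$ yields
\begin{equation}\label{max}
\E\max_{v\in A}|\langle Z,v\rangle|\le2\rho\sqrt{\log(6|A|)} .
\end{equation}
Put $t_l=2^{-l}\tau$ and $T_0=\{0\}$. For $l\ge1$, let $T_l$ be the image under $P$ of a smallest $t_l$-covering of $\tOm$. For each $x$ and $l\ge0$, choose $y_l(x)\in T_l$ within $t_l$ of $k_x$. Then $k_x=\sum_{l\ge1}(y_l(x)-y_{l-1}(x))$. The $l$th term has norm at most $3t_l$, and it takes at most $e^{2h(t_l)}$ values as $x$ varies. By~\eqref{max},
\[
\delta\sqrt{\log M}\le\E\|Z\|_\infty
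\le\sum_{l\ge1}6t_l\Big(\sqrt{\log6}+\sqrt{2h(t_l)}\Big)
\le6\sqrt{\log6}\;\tau+12\sqrt2\,J(\tau).
\]
The last step uses $t_l\sqrt{h(t_l)}\le2\int_{t_{l+1}}^{t_l}\sqrt{h(t)}\,dt$, which holds because $h$ is nonincreasing. As $6\sqrt{\log6}<9$ and $12\sqrt2<17$, this proves~\eqref{tail-infty}.
\end{proof}

\section{Proof of the main theorem}\label{assembly}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{mercer}, $B_{\HK}$ is an ellipsoid in $L_2(\nu)$ with semi-axes $\sigma_i$. For $p\le2$ we have $\|f\|_p\le\nu(\Om)^{1/p-1/2}\|f\|_2$, so~\eqref{small-p} follows from Lemma~\ref{ellipsoid}.

Let $p>2$. For any finite-dimensional $V$ we have $B_{\HK}\subseteq B_V+B_{V^\perp}$, and adding coverings gives
\begin{equation}\label{split}
\Ent(\varepsilon,B_{\HK},L_p(\nu))\le
\Ent(\varepsilon-\delta,B_V,L_p(\nu))+\Ent(\delta,B_{V^\perp},L_p(\nu)).
\end{equation}
Since $\langle K_x,\sigma_i\phi_i\rangle=\sigma_i\phi_i(x)$, Pythagoras' theorem shows that $\|d_{V_N}\|_p=C_{K,p}(N)$. So~\eqref{finite-p} follows from~\eqref{split} with $V=V_N$, together with~\eqref{head-p} and~\eqref{tail-p}.

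Finally, let $p=\infty$. Inequality~\eqref{zero} is~\eqref{tail-infty} with $V=\{0\}$. To prove~\eqref{infinite-p}, put $D=\diam\tOm$. If $C_{K,\infty}(N)\le D$, take $V=V_N$. Otherwise $N\ge1$ by hypothesis, and we take $V=\R K_{x_0}$ for any $x_0\in\Om$, so that $d_V(x)\le\|K_x-K_{x_0}\|\le D$. In both cases
\[
\dim V\le N,\qquad\tau=\max_xd_V(x)\le\min\big(D,\,C_{K,\infty}(N)\big).
\]
As $\tau\le D$, no single ball of radius $t<\tau/2$ contains $\tOm$. Hence $J(\tau)\ge\frac\tau2\sqrt{\log2}\ge0.4\,\tau$, and
\[
9\tau+17J(\tau)\le40J(\tau)\le40J(C_{K,\infty}(N)).
\]
Substituting~\eqref{head-infty} and~\eqref{tail-infty} into~\eqref{split} gives~\eqref{infinite-p}.
\end{proof}

\appendix
\section{The two boundary cases for $p=\infty$}\label{boundary}
This appendix is not used in the proof. It shows that both corrections in~\eqref{infinite-p} are needed, whatever the universal constants. Take $\Om=[0,1]$ with Lebesgue measure and the kernel of infinite rank
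\[
K(x,y)=1+\eta^2e^{-(x-y)^2},\qquad\eta>0 .
\]
Here $\|K_x-K_y\|\le\sqrt2\,\eta|x-y|$. Thus $h(t)\le\log\lceil\eta/t\rceil$, and
\[
J(C_K)\le\eta\int_0^1\sqrt{\log\lceil1/t\rceil}\,dt=O(\eta).
\]

Suppose that $\log_+$ is replaced by $\log$. Fix $\varepsilon$ and $\delta$ with $\varepsilon-\delta>C_K$, and let $N\to\infty$. The right side of~\eqref{infinite-p} then tends to $-\infty$, while the left side is zero.

Suppose next that $N=0$ is allowed for every kernel. Fix $\varepsilon=1/2$ and $\delta=1/4$, and let $\eta\to0$. The right side of~\eqref{infinite-p} tends to zero. But $K-1$ is positive definite, so $B_{\HK}$ contains the constant functions $\pm1$ (see~\cite{Aronszajn}), and the left side is at least $\log2$.

\end{document}
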